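\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\uf}{\mathrm{uf}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Finding vertex weights that admit popular branchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a directed graph whose $n$ vertices have positive weights and preferences over their incoming edges, a branching is popular if it loses no weighted vote against another branching. A popular branching may fail to exist, and known algorithms decide its existence for given weights. In this paper, we ask how unequal the weights have to be for one to exist. We show that the weights making a branching popular, if there are any, are described by $n$ inequalities read off from a single tree. As a result, the least possible ratio of the largest weight to the smallest is a power of two, determined by the unpopularity factor. When the preferences are total preorders, we give a polynomial-time algorithm that finds weights in prescribed intervals together with a popular branching, whenever they exist. For these preferences it also finds a branching of minimum unpopularity factor, a task that is NP-hard for matchings, and we prove that the worst-case ratio is exactly $2^{\lfloor\log_2 n\rfloor-1}$ for $n\ge2$. When the preferences are partial orders, an exponential ratio can be necessary, and it is NP-hard to distinguish instances in which the weights $1$ and $2$ suffice from those in which no weights do.
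\end{abstract}

\section{Introduction}

A matching is \emph{popular} if no other matching defeats it in a vote of the participants. The notion goes back to G\"ardenfors \cite{Gar75}. When only one side votes, a popular matching need not exist, and Abraham et al.\ \cite{AIKM07} showed how to decide its existence efficiently. Mestre \cite{Mes14} did the same for voters with weights.

Kavitha, Kir\'aly, Matuschke, Schlotter, and Schmidt-Kraepelin \cite{KKMSS22} carried the notion over to branchings, where the voters are the vertices of a directed graph and each compares its incoming edges. They characterized popular branchings by laminar dual certificates and gave a polynomial-time algorithm for partial orders; see \cite{KMSY25} for a matroid generalization. They also studied the \emph{unpopularity factor}, the worst ratio by which a branching is outvoted. For strict rankings on $n$ vertices, they proved that a factor of at most $\lfloor\log_2 n\rfloor$ is always attainable and that this bound is tight.

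Natsui and Takazawa \cite{NT22} introduced vertex weights $w$ into this model. Their algorithm has two hypotheses: the preferences are total preorders, and
\begin{equation}\label{eq:NT}
w(s)+w(t)>w(u)\qquad\text{for all vertices } s,t,u.
\end{equation}
That is, the \emph{spread} $\max_v w(v)/\min_v w(v)$ is less than two. Recently, Iwamasa, Kobayashi, Mahara, and Takazawa \cite{IKMT26} gave an algorithm for arbitrary weights, stated for strict rankings in a matroid setting.

In all of this work the weights are fixed in advance. In this paper, we treat them as unknowns. \emph{Which weights make a popular branching exist, and how close to equal can they be?} Our answers are as follows.

\begin{enumerate}
\item For partial orders, a branching is popular for some weights if and only if it is Pareto optimal. In that case there is a tree, independent of the weights, such that the branching is popular exactly when each vertex weighs at least as much as its proper ancestors together (Theorem~\ref{thm:cone}). If its unweighted unpopularity factor is $k\ge1$, the least spread making it popular is $2^{k-1}$ (Corollary~\ref{cor:spread}).

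\item For total preorders, given an interval for the weight of each vertex, we find in polynomial time weights in these intervals and a popular branching, or decide that there are none (Theorems~\ref{thm:sound} and~\ref{thm:complete}). The same algorithm minimizes the spread, and it minimizes the unpopularity factor for arbitrary given weights (Corollary~\ref{cor:opt}).

\item For total preorders, any weights can be made to admit a popular branching by raising each by a factor of at most $n$, and a factor of $n/2$ can be necessary. We determine the worst-case spread and, for weights at least one, the worst-case total weight exactly. The latter is $\Theta(n^{\log_2 3})$ (Theorem~\ref{thm:bounds}).

\item For partial orders, deciding whether spread two suffices is NP-complete (Theorem~\ref{thm:hard}), and spread $2^{n/2-3}$ can be necessary (Proposition~\ref{prop:exp}). Minimizing the total of weights that are at least one is NP-hard even for strict rankings (Proposition~\ref{prop:total}).
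\end{enumerate}

The second item is our main result. To our knowledge, the complexity of finding a branching of minimum unpopularity factor was not known even for unit weights and strict rankings. For matchings, McCutchen \cite{McC08} proved this problem NP-hard.

These results also explain the two hypotheses of \cite{NT22}. Under \eqref{eq:NT}, every weighted popular branching is popular without weights (Corollary~\ref{cor:NT}), so such weights can select among popular branchings but cannot create one. Consider the problem of finding weights of spread at most $\rho$ that admit a popular branching. It is solvable in polynomial time if $\rho<2$ or if the preferences are total preorders, and it is NP-hard once both restrictions are dropped.

The question has a direct reading in liquid democracy, the application proposed in \cite{KKMSS22}, where a branching records who delegates to whom. If every delegation structure can be voted down, an organizer may adjust the voting powers used to choose the structure, and will want the adjustment to be small.

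The closest work we know of concerns matchings. Afacan and B\'o \cite{AB20} determined the weights that guarantee a popular matching in \emph{every} house allocation instance, whereas we choose weights for a given instance. B\'erczi-Kov\'acs and Szab\'o \cite{BS26} make a prescribed matching popular by changing preferences. Kavitha, Matuschke, and Schmidt-Kraepelin \cite{KMS26} proved that deciding the existence of a Pareto-optimal matching is NP-complete under partial orders; Theorem~\ref{thm:hard} includes the counterpart for branchings.

Section~\ref{sec:def} states the problem. Section~\ref{sec:prop} describes the weights that make a given branching popular. Section~\ref{sec:alg} presents the algorithm and proves its validity. Section~\ref{sec:bounds} gives the worst-case bounds, and Section~\ref{sec:hard} the hardness results.

\section{Definition of the weight selection problem}\label{sec:def}

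Let $G=(V_G,E_G)$ be a directed graph without loops. As in \cite{KKMSS22,NT22}, we form $D=(V,E)$ by adding a root $r$ and an edge $(r,v)$ for each $v\in V_G$. Branchings of $G$ correspond to spanning $r$-arborescences of $D$, which we simply call \emph{arborescences}. Put $n=|V_G|$ and $m=|E|$. We write $\delta^-(v)$ for the set of edges of $D$ entering $v$, and $A(v)$ for the edge of an arborescence $A$ in $\delta^-(v)$. The edge $(u,v)$ has \emph{tail} $u$ and \emph{head} $v$. Paths are directed and simple, and may have length zero.

Each $v\in V_G$ has a strict partial order $\succ_v$ on $\delta^-(v)$. If $e\succ_v e'$, then $e$ \emph{dominates} $e'$. The edge $(r,v)$ is dominated by all other edges of $\delta^-(v)$. The preferences are \emph{total preorders} if each $\succ_v$ is the strict part of a total preorder $\succsim_v$, and \emph{strict rankings} if there are moreover no ties. A vertex $v$ \emph{prefers} $A$ to $B$ if $A(v)\succ_v B(v)$.

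A \emph{weighting} is a map $w\colon V_G\to\mathbb{R}_{>0}$, and $\one$ is the unit weighting. Let $\phi_w(A,B)$ be the total weight of the vertices that prefer $A$ to $B$. The \emph{unpopularity factor} of $A$ is
\[
\uf_w(A)=\min\{\gamma\ge0 : \phi_w(B,A)\le\gamma\,\phi_w(A,B)\text{ for all arborescences }B\},
\]
where $\min\emptyset=\infty$. We call $A$ \emph{$w$-popular} if $\uf_w(A)\le1$, and call $w$ \emph{admissible} if a $w$-popular arborescence exists. We call $A$ \emph{Pareto optimal} if there is no $B$ such that some vertex prefers $B$ to $A$ and none prefers $A$ to $B$. For any $w$, this is equivalent to $\uf_w(A)<\infty$.

The \emph{weight selection problem} is the following.
\begin{quote}
Given rational weightings $\ell\le h$ and a rational $\gamma>0$, find a weighting $w$ and an arborescence $A$ with $\ell\le w\le h$ and $\uf_w(A)\le\gamma$, or decide that no such pair exists.
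\end{quote}
For $\gamma=1$, it asks for an admissible weighting within the given intervals. For $\ell=h$, it is the decision version of minimizing the unpopularity factor. The case in which both hold is the weighted popular branching problem of \cite{NT22}.

\section{Properties of admissible weights}\label{sec:prop}

In this section the preferences are arbitrary strict partial orders.

\subsection{Characterizing the weights that make an arborescence popular}

Fix an arborescence $A$. An edge $e\in\delta^-(v)$ is \emph{improving} if it dominates $A(v)$, and \emph{harmless} if it is not dominated by $A(v)$. Improving edges and edges of $A$ are harmless.

Let $T$ be a tree on $V$ with root $r$, not necessarily a subgraph of $D$. Let $p(v)$ be the parent of $v$, and let $T_v$ be the set of descendants of $v$, including $v$. We call $T$ a \emph{hierarchy} for $A$ if, for every $v\in V_G$,
\begin{itemize}
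\item[(H1)] every improving edge in $\delta^-(v)$ has its tail in $T_v$, and
\item[(H2)] every harmless edge in $\delta^-(v)$ has its tail in $T_{p(v)}$.
\end{itemize}
If $x\in T_v\setminus\{v\}$, then $T_{p(x)}\subseteq T_v$. Hence (H2) implies that
\begin{equation}\label{eq:entry}
\text{every harmless edge entering the set $T_v$ has head $v$.}
\end{equation}
The \emph{superiors} of $v$ are its proper ancestors in $T$ other than $r$. Let $d_T(v)$ be their number. Given a weighting, let $L_T(v)$ be their total weight, which we call the \emph{load} of $v$.

The family $\{T_v\}$ has the shape of the dual certificates in \cite{KKMSS22,NT22}, with one set for each entry-point, but it may have any number of layers. We show that a single such family serves for all weightings.

\begin{lemma}\label{lem:upper}
If $T$ is a hierarchy for $A$, then $\uf_w(A)\le\max_{x\in V_G}L_T(x)/w(x)$ for every weighting $w$.
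\end{lemma}
\begin{proof}
Let $B$ be an arborescence, and let $v$ prefer $B$ to $A$. Since $r\notin T_v$, some edge $B(x)$ enters $T_v$. By (H1), $x\ne v$. Thus $v$ is a superior of $x$, and $x$ prefers $A$ by \eqref{eq:entry}. Charging $w(v)$ to $x$, we see that $\phi_w(B,A)$ is at most the sum of $L_T(x)$ over the vertices $x$ that prefer $A$.
\end{proof}

The sets in the next proof are natural loops in the sense of flow graph analysis (see \cite{ASU86}), and the exchange plays the role of the promotion paths of \cite{Mes14}.

\begin{lemma}\label{lem:canonical}
Every Pareto-optimal arborescence $A$ has a hierarchy $T^A$ with the following property. For each $x\in V_G$, there is an arborescence $B$ such that all superiors of $x$ prefer $B$ to $A$, and no vertex other than $x$ prefers $A$ to $B$.
\end{lemma}
\begin{proof}
For $v\in V_G$, let $Y_v$ consist of $v$ and the initial vertices of all harmless paths to $v$ whose last edge is improving. All vertices of such a path lie in $Y_v$.

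First, $r\notin Y_v$. Otherwise, take such a path from $r$, and add $A(y)$ for each $y\in V_G$ outside the path. The result is an arborescence of harmless edges that $v$ prefers to $A$, contrary to Pareto optimality.

Next, let $(z,x)$ be harmless with $x\in Y_v\setminus\{v\}$. A path witnessing $x\in Y_v$ either contains $z$ or can be extended backward to $z$, so $z\in Y_v$. Thus harmless edges enter $Y_v$ only at $v$. In particular, the path in $A$ from $r$ to any $x\in Y_v$ passes through $v$ and then stays in $Y_v$.

Suppose that $x\in Y_u\cap Y_v$ with $u\ne v$. Both $u$ and $v$ lie on the path in $A$ from $r$ to $x$, say with $v$ first. Then $u\in Y_v$ and $v\notin Y_u$. Every vertex of $Y_u$ has a harmless path to $u$ within $Y_u$. This path avoids $v$, so it cannot enter $Y_v$ from outside. Hence $Y_u\subseteq Y_v\setminus\{v\}$.

It follows that the sets containing a vertex $x$ form a strictly increasing chain starting with $Y_x$. Let $p(x)$ be the vertex whose set comes second in this chain, or $r$ if there is none. This defines a tree $T=T^A$ with $T_v=Y_v$. Condition (H1) holds by the definition of $Y_v$, and (H2) holds because harmless edges enter $Y_{p(v)}$ only at $p(v)$ when $p(v)\neq r$.

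Finally, let $v_0=x$, and let $v_1,\dots,v_k$ be the superiors of $x$ from the bottom up. We construct an $x$-arborescence $B_i$ spanning $Y_{v_i}$ that consists of harmless edges and enters $v_1,\dots,v_i$ by improving edges. Let $B_0=\{A(y):y\in Y_x\setminus\{x\}\}$. Given $B_{i-1}$, take a path witnessing $v_{i-1}\in Y_{v_i}$, and add its edges after its last vertex in $Y_{v_{i-1}}$. These include an improving edge into $v_i$. Then add $A(y)$ for every $y\in Y_{v_i}$ not yet spanned. Following $A$ backward from such a $y$, we stay in $Y_{v_i}$ and meet a spanned vertex, at $v_i$ at the latest. Hence we obtain $B_i$. The required $B$ consists of $B_k$, the edge $(r,x)$, and the edges $A(y)$ for $y\in V_G\setminus Y_{v_k}$.
\end{proof}

\begin{theorem}\label{thm:cone}
The following conditions on an arborescence $A$ are equivalent.
\begin{itemize}
\item[(i)] $A$ is $w$-popular for some weighting $w$.
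\item[(ii)] $A$ is Pareto optimal.
\item[(iii)] $A$ has a hierarchy.
\end{itemize}
If they hold, then every weighting $w$ satisfies
\[
\uf_w(A)=\max_{v\in V_G}\frac{L_{T^A}(v)}{w(v)}.
\]
In particular, $A$ is then $w$-popular if and only if $w(v)\ge L_{T^A}(v)$ for all $v\in V_G$.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma~\ref{lem:canonical}. Given a hierarchy $T$, define
\begin{equation}\label{eq:wT}
w_T(v)=\lceil 2^{d_T(v)-1}\rceil .
\end{equation}
Along each branch of $T$ these weights are $1,1,2,4,\dots$, so every load is at most the corresponding weight. By Lemma~\ref{lem:upper}, $A$ is $w_T$-popular, which gives (i). In the formula, ``$\le$'' is Lemma~\ref{lem:upper}. For ``$\ge$'', the arborescence $B$ in Lemma~\ref{lem:canonical} has $\phi_w(B,A)\ge L_{T^A}(x)$ and $\phi_w(A,B)\le w(x)$.
\end{proof}

As an example, take the instance of \cite{KKMSS22} on vertices $a,b,c,d$, whose rankings of in-neighbors are $(b,c)$, $(a,d)$, $(d,a)$, $(c,b)$, respectively. It has no $\one$-popular arborescence. For $A=\{(r,a),(a,b),(a,c),(c,d)\}$, we have $Y_a=V_G$ and $Y_c=\{c,d\}$, while $Y_b$ and $Y_d$ are singletons. Thus $A$ is $w$-popular exactly when $w(b)\ge w(a)$, $w(c)\ge w(a)$, and $w(d)\ge w(a)+w(c)$.

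\subsection{The least spread and the weight assumption}

\begin{cor}\label{cor:spread}
Let $A$ be Pareto optimal and let $T=T^A$. Then $w_T$ is the componentwise least weighting $w\ge\one$ for which $A$ is $w$-popular. Moreover, $k=\uf_{\one}(A)$ equals $\max_v d_T(v)$, and the least spread of a weighting making $A$ popular is $\lceil 2^{k-1}\rceil$.
\end{cor}
\begin{proof}
If $w\ge\one$ and $w(v)\ge L_T(v)$ for all $v$, then $w(v)\ge w_T(v)$ by induction on $d_T(v)$. Under unit weights, $L_T=d_T$. For the last claim, scale a weighting so that its minimum is one.
\end{proof}

\begin{cor}\label{cor:NT}
If $w$ satisfies \eqref{eq:NT}, even if only for distinct $s,t,u$, then every $w$-popular arborescence is $\one$-popular.
\end{cor}
\begin{proof}
If $A$ is $w$-popular, a vertex $u$ with two superiors $s,t$ in $T^A$ would have $w(u)\ge w(s)+w(t)$. Hence $\uf_{\one}(A)\le1$.
\end{proof}

\section{Weight selection algorithm}\label{sec:alg}

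In this section the preferences are total preorders. By Lemma~\ref{lem:upper} and Theorem~\ref{thm:cone}, we seek an arborescence, a hierarchy $T$ for it, and weights $\ell\le w\le h$ with $L_T(v)\le\gamma w(v)$ for all $v$. A vertex $v$ can bear a load $\lambda$ if $\lambda\le\gamma h(v)$. Its least possible weight is then $\max\{\ell(v),\lambda/\gamma\}$, so it passes to its children the load
\[
f_v(\lambda)=\lambda+\max\{\ell(v),\lambda/\gamma\}.
\]
The function $f_v$ is increasing, and $f_v(\lambda)>\lambda$. The algorithm labels each edge with a bound on the load under which its head can use it, and then grows a solution along edges with large labels.

For $e\in\delta^-(v)$, let $N(e)$ be the set of tails of the edges $e'\succsim_v e$, and let $N^+(e)$ be the set of tails of the edges $e'\succ_v e$. For $F\subseteq E$ and $s\in Z\subseteq V$, put
\[
S(F,s,Z)=\{e\in F:\text{the head of $e$ is in }Z\setminus\{s\},\ N(e)\subseteq Z\}.
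\]
We call $Z$ an \emph{$(F,s)$-region} if $s$ reaches all of $Z$ by edges of $S(F,s,Z)$. Since $S(F,s,Z)$ is monotone in $F$ and $Z$, a union of $(F,s)$-regions is again one. Hence there is a largest region $X(F,s)$, and it is monotone in $F$. We abbreviate $S(F,s)=S(F,s,X(F,s))$.

To compute $X(F,s)$, start from $Z=V$ and repeatedly replace $Z$ by the set reachable from $s$ by edges of $S(F,s,Z)$, until it no longer changes. Every region remains inside $Z$, and the process takes $O(mn)$ time. This is the iteration used with safe edges in \cite{KKMSS22,NT22}, except that we allow the edges of $F$ in place of undominated edges.

The method is given in Algorithms~\ref{alg:main} and~\ref{alg:grow}. Labels are processed in monotone order, as in Knuth's generalization of Dijkstra's algorithm \cite{Knu77}. For $\lambda\ge0$, we write $F_\lambda=\{e\in E:t(e)\ge\lambda\}$, where $t$ denotes the final labels.

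\begin{algorithm}[ht]
\caption{Weight selection}\label{alg:main}
\begin{algorithmic}[1]
\STATE for $v\in V_G$ and $e\in\delta^-(v)$, set $t(e)=\gamma h(v)$ if $N^+(e)=\emptyset$, and $t(e)=-\infty$ otherwise
\STATE $F=\emptyset$
\WHILE{some edge outside $F$ has a nonnegative label}
\STATE add to $F$ such an edge with the largest label, and let $\mu$ be this label
\FOR{each $v\in V_G$ and $e\in\delta^-(v)$ with $t(e)=-\infty$ and $N^+(e)\subseteq X(F,v)$}
\STATE $t(e)=\min\{\gamma h(v),\ \mu-\ell(v),\ \gamma\mu/(1+\gamma)\}$
\ENDFOR
\ENDWHILE
\IF{$F_0$ contains no arborescence}
\RETURN ``No solution.''
\ENDIF
\STATE call $\textsc{Grow}(r,0,V)$, which defines $A$ and the parent map $p$ of a tree $T$
\STATE from the top of $T$ downward, set $w(v)=\max\{\ell(v),L_T(v)/\gamma\}$
\RETURN $(w,A)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Grow}(s,\mu,K)$}\label{alg:grow}
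\begin{algorithmic}[1]
\STATE $R=\{s\}$
\WHILE{$R\ne K$}
\STATE among the edges of $S(F_\mu,s)$ from $R$ to $K\setminus R$ with the largest label, choose an edge $e=(u,v)$ that none of them dominates
\STATE $A(v)=e$, \ $p(v)=s$, \ $\mu'=f_v(t(e))$
\STATE $K'=\{v\}\cup\{x : x\text{ reaches a vertex of }N^+(e)\text{ by edges of }S(F_{\mu'},v)\}$
\STATE call $\textsc{Grow}(v,\mu',K')$
\STATE $R=R\cup K'$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We prove that an output pair is a solution (Theorem~\ref{thm:sound}), and that a pair is output whenever a solution exists (Theorem~\ref{thm:complete}). We begin with the property that characterizes the labels.

\begin{lemma}\label{lem:label}
For $\lambda\ge0$ and $e\in\delta^-(v)$,
\begin{equation}\label{eq:rec}
e\in F_\lambda\iff\lambda\le\gamma h(v)\ \text{ and }\ N^+(e)\subseteq X(F_{f_v(\lambda)},v).
\end{equation}
Moreover, if $e\in S(F_\lambda,s)$ and $e'\succsim_v e$, then $t(e')\ge t(e)$ and $e'\in S(F_\lambda,s)$.
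\end{lemma}
\begin{proof}
If $N^+(e)=\emptyset$, then \eqref{eq:rec} is immediate, so assume otherwise. A label assigned in Line~6 of Algorithm~\ref{alg:main} is less than the current $\mu$. Hence edges join $F$ in nonincreasing order of label, and $F_{f_v(\lambda)}$ is an initial segment of this order. Since $X(\emptyset,v)=\{v\}$, the inclusion $N^+(e)\subseteq X(F,v)$ fails at the start. The edge $e$ is labeled in the first iteration in which it holds, if there is one. This label is at least $\lambda$ if and only if $\lambda\le\gamma h(v)$ and the value $\mu$ in that iteration satisfies $\mu\ge f_v(\lambda)$. This proves \eqref{eq:rec}.

If $e'\succsim_v e$, then $N^+(e')\subseteq N^+(e)$ and $N(e')\subseteq N(e)$. The first inclusion and \eqref{eq:rec} give $t(e')\ge t(e)$. The second then gives $e'\in S(F_\lambda,s)$.
\end{proof}

Call a triple $(s,\mu,K)$ with $\mu\ge0$ \emph{valid} if $s\in K\subseteq X(F_\mu,s)$ and no edge of $S(F_\mu,s)$ enters $K$. The regions that justify different labels need not be nested or disjoint. The next lemma shows that choosing the largest label first nevertheless produces a laminar family.

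\begin{lemma}\label{lem:grow}
Suppose that $(s,\mu,K)$ is valid and $s\in R\subsetneq K$. Then the edge $e$ in Line~3 of Algorithm~\ref{alg:grow} exists, $N(e)\subseteq K$, the triple $(v,\mu',K')$ is valid, and $K'\subseteq K\setminus R$.
\end{lemma}
\begin{proof}
Write $X=X(F_\mu,s)$ and $S=S(F_\mu,s)$. There is a path in $S$ from $s$ to a vertex of $K\setminus R$. It stays in $K$, because no edge of $S$ enters $K$. Thus $e$ exists. By Lemma~\ref{lem:label}, every $e'\succsim_v e$ lies in $S$ and has $t(e')\ge t(e)$. Hence $N(e)\subseteq K$, and the choice of $e$ gives
\begin{equation}\label{eq:Nplus}
N^+(e)\subseteq K\setminus R.
\end{equation}

Write $X'=X(F_{\mu'},v)$ and $S'=S(F_{\mu'},v)$. By \eqref{eq:rec} with $\lambda=t(e)$, we have $N^+(e)\subseteq X'$. All edges of $S'$ have their tails in $X'$, so $K'\subseteq X'$. No edge of $S'$ has head $v$, and an edge of $S'$ with head in $K'\setminus\{v\}$ has its tail in $K'$. Therefore $(v,\mu',K')$ is valid.

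Next, we show that $X'\subseteq X$. Since $\mu'>t(e)\ge\mu$, every edge of $S\cup S'$ whose head is not $s$ belongs to $S(F_\mu,s,X\cup X')$. The vertex $s$ reaches $X$, and in particular $v$, by edges of $S$, and $v$ reaches $X'$ by edges of $S'$. A path from $s$ uses no edge with head $s$. Hence $X\cup X'$ is an $(F_\mu,s)$-region, and $X'\subseteq X$ by maximality. Consequently, every edge of $S'$ whose head is not $s$ belongs to $S$.

Now let $(a,b)\in S'$ with $b\in K\setminus R$. Then $b\neq s$, so $(a,b)\in S$ and thus $a\in K$. Its label is at least $\mu'>t(e)$, so $a\notin R$ by the choice of $e$. Starting from \eqref{eq:Nplus} and following paths in $S'$ backward, we obtain $K'\subseteq K\setminus R$.
\end{proof}

\begin{theorem}\label{thm:sound}
Let the preferences be total preorders. If $F_0$ contains an arborescence, then Algorithm~\ref{alg:main} returns a weighting $w$ and an arborescence $A$ with $\ell\le w\le h$ and $\uf_w(A)\le\gamma$.
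\end{theorem}
\begin{proof}
We have $X(F_0,r)=V$, so $(r,0,V)$ is valid. By Lemma~\ref{lem:grow}, every call of \textsc{Grow} is valid, and the sets $K'$ formed in the loop of a call partition $K\setminus\{s\}$. By induction on $|K|$, the call defines $A(x)$ and $p(x)$ exactly once for each $x\in K\setminus\{s\}$, these edges form an $s$-arborescence spanning $K$, and $T_s=K$. In particular, $A$ is an arborescence. When $A(v)=e$ is chosen, we have $N^+(e)\subseteq K'=T_v$ and $N(e)\subseteq K=T_{p(v)}$. Thus $T$ is a hierarchy for $A$.

We claim that $L_T(v)\le t(A(v))$ for all $v\in V_G$. If $p(v)=r$, this holds because $A(v)\in F_0$. If $p(v)=s\ne r$, then $A(v)$ was chosen in the call with $\mu=f_s(t(A(s)))$. By induction from the top of $T$,
\[
L_T(v)=f_s(L_T(s))\le f_s(t(A(s)))=\mu\le t(A(v)).
\]
Since $t(A(v))\le\gamma h(v)$, the claim gives $\ell\le w\le h$. Finally, $L_T(v)\le\gamma w(v)$ by the definition of $w$, so $\uf_w(A)\le\gamma$ by Lemma~\ref{lem:upper}.
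\end{proof}

Total preorders are needed here because an edge is harmless exactly when it is weakly preferred to $A(v)$. For partial orders, an edge incomparable with an edge of $S(F_\mu,s)$ need not belong to $S(F_\mu,s)$.

\begin{theorem}\label{thm:complete}
Let the preferences be total preorders. If the weight selection problem has a solution, then Algorithm~\ref{alg:main} finds one. The algorithm performs $O(m^2n^2)$ operations on numbers of polynomial size.
\end{theorem}
\begin{proof}
Let $(w,A)$ be a solution, and put $T=T^A$ and $L=L_T$. By Theorem~\ref{thm:cone}, $L(v)\le\gamma w(v)\le\gamma h(v)$ for all $v$. We show that $A(v)\in F_{L(v)}$ by induction from the leaves of $T$.

Since $w(v)\ge\max\{\ell(v),L(v)/\gamma\}$, each $x\in T_v\setminus\{v\}$ satisfies
\[
L(x)\ge L(v)+w(v)\ge f_v(L(v)).
\]
Hence $A(x)\in F_{f_v(L(v))}$ by induction, and $N(A(x))\subseteq T_v$ by (H2). By \eqref{eq:entry}, $v$ reaches all of $T_v$ by these edges $A(x)$. Thus $T_v$ is an $(F_{f_v(L(v))},v)$-region. It contains $N^+(A(v))$ by (H1), so \eqref{eq:rec} gives $A(v)\in F_{L(v)}$. It follows that $A\subseteq F_0$, and Theorem~\ref{thm:sound} applies.

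The labeling loop has at most $m$ iterations, each computing $n$ regions in $O(mn)$ time apiece. This dominates the $n$ iterations made in all calls of \textsc{Grow}. Each label and each weight is obtained from an input number by $O(m)$ affine maps whose coefficients have polynomial size.
\end{proof}

If $\gamma=1$ and $\ell$ is integral, then the output weighting is integral.

\begin{cor}\label{cor:opt}
For total preorders, the following can be found in polynomial time:
\begin{itemize}
\item[(a)] an arborescence minimizing $\uf_w$, for a given integral weighting $w$;
\item[(b)] an admissible weighting of minimum spread;
\item[(c)] the least $\alpha$ such that some admissible $w$ satisfies $w_0\le w\le\alpha w_0$, for a given integral weighting $w_0$, together with such a $w$.
\end{itemize}
\end{cor}
\begin{proof}
By Theorem~\ref{thm:bounds}(i) below, whose proof does not use this section, the optima are finite and $\alpha\le n$.

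(a) By Theorem~\ref{thm:cone}, the optimum is zero exactly when the undominated edges contain an arborescence. Otherwise it equals $a/w(v)$ for some $v$ and some integer $1\le a\le w(V_G)$. For each $v$, apply binary search on $a$ with $\ell=h=w$, and take the best result.

(b) Apply (a) with $w=\one$, and then Corollary~\ref{cor:spread}. The sets $Y_v$ defining $T^A$ are computed by graph search.

(c) For a Pareto-optimal $A$, the least $w\ge w_0$ making $A$ popular is given by $w(v)=\max\{w_0(v),L_{T^A}(v)\}$, and is integral. Hence $\alpha=a/w_0(v)$ for some $v$ and some integer $a$ between $w_0(v)$ and $nw_0(v)$. Binary search with $\gamma=1$ applies again.
\end{proof}

\section{Worst-case bounds on the weights}\label{sec:bounds}

Define $\pi(0)=0$, $\pi(1)=1$, and $\pi(k)=2\pi(\lfloor k/2\rfloor)+\pi(\lceil k/2\rceil)$. This increasing sequence counts the odd entries in the first $k$ rows of Pascal's triangle. Since $\pi(2^j)=3^j$, we have $\pi(k)=\Theta(k^{\log_2 3})$. We include a proof of the following standard inequality.

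\begin{lemma}\label{lem:pi}
If $0\le a\le b$, then $2\pi(a)+\pi(b)\le\pi(a+b)$.
\end{lemma}
\begin{proof}
Equality holds if $a=0$ or $a=b$. Otherwise, let $a_0,a_1$ be $a/2$ rounded down and up, and define $b_0,b_1$ likewise. Then $a_0\le a_1\le b_0\le b_1$, and the left-hand side equals
\[
2\bigl(2\pi(a_0)+\pi(b_0)\bigr)+\bigl(2\pi(a_1)+\pi(b_1)\bigr).
\]
By induction on $a+b$, this is at most $2\pi(a_0+b_0)+\pi(a_1+b_1)$, which equals $\pi(a+b)$ unless $a$ and $b$ are both odd. In that case, first interchange $b_0$ and $b_1$, which does not decrease the expression. Induction then bounds it by $3\pi((a+b)/2)=\pi(a+b)$.
\end{proof}

\begin{theorem}\label{thm:bounds}
Let $n\ge2$, and let the preferences be total preorders.
\begin{itemize}
\item[(i)] For every weighting $w_0$, some admissible $w$ satisfies $w_0\le w\le nw_0$.
\item[(ii)] Some admissible integral weighting has maximum at most $2^{\lfloor\log_2 n\rfloor-1}$ and total at most $(\pi(n)+1)/2$.
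\item[(iii)] For every $n\geq 2$, there is an instance with strict rankings in which every admissible $w\ge\one$ has maximum at least $2^{\lfloor\log_2 n\rfloor-1}$ and total at least $(\pi(n)+1)/2$.
\end{itemize}
\end{theorem}

For strict rankings, the claims about the maximum in (ii) and (iii) also follow from Corollary~\ref{cor:spread} and the tight logarithmic bound of \cite{KKMSS22}. The doubling argument and the recursive example below are modeled on that result.

\begin{proof}
We first construct an arborescence $A$ and a hierarchy $T$. We maintain a partition of $V_G$ into \emph{blocks}, each with a \emph{leader}, starting from singletons. The edges chosen so far form an arborescence on each block, rooted at its leader. The \emph{best edges} of a block $C$ are the most preferred among the edges that enter its leader from outside $C$. Consider the directed graph formed by the best edges on $r$ and the contracted blocks.

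Suppose that $r$ does not reach all blocks. Then some strongly connected component $\{C_1,\dots,C_q\}$ of blocks is entered by no best edge, and $q\ge2$ because every block has a best edge. Let $v_i$ be the leader of $C_i$, numbered so that
\begin{equation}\label{eq:rule}
w_0(v_1)/\sqrt{|C_1|}\le w_0(v_i)/\sqrt{|C_i|}\qquad(i=2,\dots,q).
\end{equation}
Take a $C_1$-arborescence of the component. For $i\ge2$, let $A(v_i)$ be its edge entering $C_i$, and set $p(v_i)=v_1$. Merge the $q$ blocks into one with leader $v_1$. Only leaders acquire children, so in the end $T_{v_i}=C_i$ for $i\ge2$, and $T_{v_1}$ contains the merged block. An edge dominating $A(v_i)$ has its tail in $C_i$. An edge tied with $A(v_i)$ has its tail in $C_i$ or is a best edge, so its tail lies in the merged block. Thus (H1) and (H2) hold at $v_i$.

Once $r$ reaches all blocks, complete $A$ by an $r$-arborescence of best edges, and make all remaining leaders children of $r$. Then $T$ is a hierarchy for $A$.

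(i) Put $w(v)=nw_0(v)/|T_v|$. Let $s=p(v)\ne r$, and let $a$ and $b=|T_v|$ be the sizes of the blocks of $s$ and $v$ just before they merged. Then $|T_s|\ge a+b\ge2\sqrt{ab}$, and \eqref{eq:rule} gives
\[
w(s)\le\frac{nw_0(v)\sqrt{a/b}}{2\sqrt{ab}}=\frac{w(v)}{2}.
\]
Hence $L_T(v)\le w(v)$ for all $v$, and $A$ is $w$-popular by Lemma~\ref{lem:upper}.

(ii) Run the construction with $w_0=\one$, so that $C_1$ is a largest block of its component, and take the weighting $w_T$ of \eqref{eq:wT}. We have $|T_{p(v)}|\ge2|T_v|$ whenever $p(v)\neq r$. Thus $d_T(v)\le\lfloor\log_2 n\rfloor$, which bounds the maximum.

For a block $C$, let $\sigma(C)=\sum_{x\in C}2^{d(x)}$, where $d(x)$ is the current number of superiors of $x$. A merged block has value $\sigma(C_1)+2\sum_{i\ge2}\sigma(C_i)$. Repeated use of Lemma~\ref{lem:pi} therefore gives $\sigma(C)\le\pi(|C|)$ throughout. A final block $C$ has total weight $(\sigma(C)+1)/2\le(\pi(|C|)+1)/2$. Lemma~\ref{lem:pi} also implies $\pi(a)+\pi(b)+1\le\pi(a+b)$ for $a,b\ge1$, so these totals sum to at most $(\pi(n)+1)/2$.

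(iii) Split $V_G$ into two parts whose sizes differ by at most one, and continue recursively down to singletons. Call all these sets, including $V_G$, \emph{parts}. Let $G$ be complete, with strict rankings such that, for every part $P$, each $v\in P$ prefers edges from $P$ to edges from outside $P$.

Let $w\ge\one$, let $A$ be $w$-popular, and put $T=T^A$. For $x\in P$, let $d_P(x)$ be the number of superiors of $x$ in $P$. We claim that
\[
\max_{x\in P}d_P(x)\ge\lfloor\log_2|P|\rfloor,\qquad\sum_{x\in P}2^{d_P(x)}\ge\pi(|P|).
\]
This is clear for singletons. Let $P$ have halves $P_1$ and $P_2$, where an edge of $A$ enters $P$ at $v\in P_1$. All edges from $P$ to $v$ are improving, so $v$ is a superior of every vertex of $P_2$. By induction, the maximum is at least $1+\lfloor\log_2|P_2|\rfloor$, and the sum is at least $\pi(|P_1|)+2\pi(|P_2|)$. Both bounds imply the claim, whichever half is larger.

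Now take $P=V_G$. We have $w\ge w_T$ by Corollary~\ref{cor:spread}, and $w_T(V_G)\ge(1+\sum_x2^{d_T(x)})/2$ because some vertex has no superior.
\end{proof}

By (iii), the factor $n$ in (i) cannot be replaced by anything below $n/2$ when $n$ is a power of two.

\section{Partial orders and the total weight}\label{sec:hard}

By Corollary~\ref{cor:NT}, an admissible weighting of spread less than two exists if and only if $\one$ is admissible. This can be decided in polynomial time for partial orders \cite{KKMSS22}. The complexity changes at spread two.

\begin{theorem}\label{thm:hard}
For partial orders, it is NP-hard to distinguish instances that have an admissible weighting with values in $\{1,2\}$ from instances that have no admissible weighting. Hence, for every fixed $\rho\ge2$, it is NP-complete to decide whether some admissible weighting has spread at most $\rho$. Deciding whether a Pareto-optimal branching exists is also NP-complete.
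\end{theorem}
\begin{proof}
An arborescence and a hierarchy serve as a certificate, so both problems are in NP. We reduce from 3-SAT, where each clause has three literals on distinct variables. The graph $G$ is as follows, and no comparisons between its edges hold other than those listed.
\begin{itemize}
\item There are vertices $o_1,o_2,o_3$ with no incoming edges in $G$.
\item Each clause has vertices $c,c'$, and vertices $y_{c,1},y_{c,2},y_{c,3}$ for its literal occurrences. The only edge of $G$ into $c'$ is $(c,c')$. The edges into $c$ are $(y_{c,i},c)\succ_c(o_i,c)$ for $i=1,2,3$.
\item For each unordered pair of complementary occurrences $y=y_{c,i}$ and $\hat y=y_{\hat c,j}$, there is a \emph{conflict pair} of new vertices, $z$ on the side of $y$ and $\hat z$ on the side of $\hat y$. Their incoming edges are $(\hat z,z)\succ_z(c,z)$ and $(z,\hat z)\succ_{\hat z}(\hat c,\hat z)$.
\item Each occurrence $y=y_{c,i}$ has incoming edges $(c,y)$ and $(c',y)$. For each of its conflict pairs $\{z,\hat z\}$, with $z$ on its side, it also has edges $(z,y)\prec_y(c,y)$ and $(\hat z,y)\prec_y(c',y)$.
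\end{itemize}

Suppose that the formula is satisfiable, and select one true occurrence in each clause. Let $A$ contain the edges $(r,o_i)$, all edges $(c,c')$ and $(c,y_{c,i})$, and $(o_i,c)$ for each selected $y_{c,i}$. Name each conflict pair so that $\hat y$ is not selected, and add $(c,z)$ and $(z,\hat z)$. Put $p(c')=c$, $p(z)=c$, $p(\hat z)=z$, and $p(y_{c,i})=c$ for each selected $y_{c,i}$. Make all other vertices children of $r$.

The improving edges are the edges $(\hat z,z)$ and the edges $(y_{c,i},c)$ with $y_{c,i}$ selected, so (H1) holds. All conflict pairs of a selected $y_{c,i}$ lie in $T_c$, so (H2) holds at this vertex, and it is immediate at the others. No vertex has more than two superiors. Thus $w_T$ is admissible and has values in $\{1,2\}$.

Conversely, suppose that some weighting is admissible, so that some arborescence $A$ has a hierarchy $T$. We first show that no clause vertex $c$ has a superior $s$. At least two of the edges $(o_i,c)$ are harmless, so by \eqref{eq:entry}, $T_s$ would contain some $o_i\ne s$. Then the edge $(r,o_i)\in A$ would violate \eqref{eq:entry}. Hence the sets $T_c$ are pairwise disjoint, and by (H1) no improving edge has tail $c$. In particular, $A(c')=(c,c')$.

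For $y=y_{c,i}$, the edge $(c',y)$ is not improving either, since otherwise $c'\in T_y$ and then $c\in T_y$ by \eqref{eq:entry}. Thus $A(y)$ is $(c,y)$ or $(c',y)$. As $A$ is acyclic, the tail of $A(c)$ is $r$ or some $o_i$. Hence $(y,c)$ is improving for some occurrence $y$ of the clause. Select this $y$, and note that $y\in T_c$.

For each conflict pair $\{z,\hat z\}$ of $y$, one of $(z,y)$ and $(\hat z,y)$ is harmless, and so are both edges between $z$ and $\hat z$. By \eqref{eq:entry}, the pair lies in $T_c$. Since the sets $T_c$ are disjoint, no two selected occurrences are complementary, and the formula is satisfiable.
\end{proof}

The bounds of Theorem~\ref{thm:bounds} fail for partial orders, even when admissible weightings exist.

\begin{prop}\label{prop:exp}
For every even $n\ge6$, there is an instance with partial orders that has admissible weightings, all of spread at least $2^{n/2-3}$.
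\end{prop}
\begin{proof}
Let $n=2k+2$, and order the vertices as $v_0,v_0',v_1,v_1',\dots,v_k,v_k'$. The \emph{forward} edges are $(v_i,v_i')$ for $0\le i\le k$, and $(v_{i-1},v_i)$ and $(v_{i-1}',v_i)$ for $1\le i\le k$. For $1\le i<k$, add two edges into $v_i$ with
\[
(v_{i+1},v_i)\succ_{v_i}(v_{i-1},v_i),\qquad(v_{i+1}',v_i)\succ_{v_i}(v_{i-1}',v_i).
\]
There are no other comparisons between edges of $G$. The arborescence consisting of $(r,v_0)$ and all edges $(v_{i-1},v_i)$ and $(v_i,v_i')$ is a hierarchy for itself, so an admissible weighting exists.

Let $A$ be any Pareto-optimal arborescence, and put $T=T^A$. Every vertex of $G$ other than $v_0$ has a harmless incoming forward edge. Thus each vertex $x$ is reached from $r$ by a harmless path through earlier vertices. By \eqref{eq:entry}, all superiors of $x$ are earlier than $x$. By (H1), no forward edge is improving, so $(r,v_0)$ is the only edge of $A$ leaving $r$.

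For $i\ge1$, the arborescence $A$ must therefore enter $\{v_i,v_i',\dots,v_k,v_k'\}$ by a forward edge into $v_i$. If also $i<k$, then (H1) puts $v_{i+1}$ or $v_{i+1}'$ in $T_{v_i}$, and in either case $v_{i+1}\in T_{v_i}$ by \eqref{eq:entry}. Hence $d_T(v_k)\ge k-1$, and Corollary~\ref{cor:spread} gives spread at least $2^{k-2}$.
\end{proof}

Finally, Corollary~\ref{cor:opt}(b) does not extend from the largest weight to the total weight unless $\mathrm{P}=\mathrm{NP}$.

\begin{prop}\label{prop:total}
Minimizing $w(V_G)$ over admissible weightings $w\ge\one$ is NP-hard, even for strict rankings.
\end{prop}
\begin{proof}
Let $(U,\mathcal{E})$ be an undirected graph with vertex cover number $\tau$. Take disjoint directed cycles: a cycle $J$ of length $|U|+|\mathcal{E}|+2$, and a cycle $C_x$ of length two for each $x\in U\cup\mathcal{E}$. Fix $j\in J$ and $z_x\in C_x$. Every vertex ranks its incoming cycle edge first. For $u\in U$, both vertices of $C_u$ have a second edge, from $j$. For $x=uu'\in\mathcal{E}$, one vertex of $C_x$ has a second edge from $z_u$, and the other from $z_{u'}$. Every vertex of $J$ has further edges from all $z_x$ with $x\in\mathcal{E}$, in any order. We show that the optimum is $n+|\mathcal{E}|+\tau$.

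Given a vertex cover $W$, enter $J$ by $(r,j)$, each $C_u$ by $(j,z_u)$, and each $C_x$ with $x\in\mathcal{E}$ from some $z_u$ with $u\in W$. Use cycle edges elsewhere. In each cycle, make the entry vertex the parent of the other vertices. The entry vertices of the cycles $C_x$ with $x\in W\cup\mathcal{E}$ have parent $j$, and the other entry vertices have parent $r$. This is a hierarchy $T$ with $w_T(V_G)=n+|\mathcal{E}|+|W|$.

Conversely, let $A$ be $w$-popular with $w\ge\one$ and $w(V_G)\le n+|\mathcal{E}|+|U|$, and put $T=T^A$. Cycle edges are harmless. By \eqref{eq:entry}, a set $T_s$ that meets one of the cycles not containing $s$ contains that whole cycle. If $A$ enters a cycle at $s$, then the cycle edge into $s$ is improving, and again the cycle lies in $T_s$. In particular, each cycle has a unique entry vertex. Let $a$ be that of $J$.

If $a$ had a superior, then $|J|-1$ vertices would have weight at least two, exceeding the assumed total. Hence $T_s\cap J=\emptyset$ for all $s\in V_G\setminus J$. By (H1), each $C_u$ is therefore entered from $j$ rather than from $r$. If $C_x$ with $x\in\mathcal{E}$ were entered by an edge $(r,s)$, then $T_s$ would contain some $z_u$, hence $C_u$, and hence $j$. So $C_x$ is entered from some $z_u$, and these vertices $u$ form a vertex cover $W$.

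All vertices of $G$ are now descendants of $a$ in $A$, so $A(a)=(r,a)$. By (H1) and \eqref{eq:entry}, $T_a$ contains $C_x$ for every $x\in\mathcal{E}\cup W$. Each of these cycles has a vertex with at least two superiors, whose weight is at least two. Thus $w(V_G)\ge n+|\mathcal{E}|+\tau$.
\end{proof}

\section{Conclusion}

We have described all weights for which a given branching is popular. For total preorders, this led to a polynomial-time algorithm for choosing the weights, which also minimizes the unpopularity factor, and to exact worst-case bounds on the spread and the total weight. For partial orders, choosing the weights becomes NP-hard exactly at spread two.

The best factor in Theorem~\ref{thm:bounds}(i) and the approximability of the minimum total weight remain open. It would also be interesting to choose weights for the popular arborescences of \cite{KMSY25}, where not every vertex has an edge from the root. The exchange in Lemma~\ref{lem:canonical} uses such an edge, so a different description of the weights is needed there.

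\end{document}
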